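\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{algorithm}{Algorithm}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cP}{\mathcal P}
\newcommand{\cC}{\mathcal C}
\newcommand{\cM}{\mathcal M}
\newcommand{\ii}{\mathrm i}
\newcommand{\HS}{\mathrm{HS}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\re}{Re}

\title{Approximate Model Selection for One-Dimensional\\ Gaussian Mixture Models with Many Components}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many samples are needed to estimate the order of a one-dimensional Gaussian location mixture with an error smaller than $t$. Suppose that the variance is one, the weights are at least $1/K$, the means are $\Delta$-separated, and at most $m$ means lie in any unit interval. Exact identification costs $K^2\Delta^{-(4m-4)}$ samples. We prove that no estimator can reduce this cost by more than a factor of order $t\log^3(et)$, and we construct a Fourier estimator that attains this reduction. The bounds match for all $1\le t\le K/\log^3K$, with constants depending only on $m$. For a fixed separation, we obtain the sample complexity
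\[
\Theta\Bigl(\frac{K^2}{t\log^3(et)}+\frac{K}{\log K}\log^2\frac Kt\Bigr)
\]
for all $1\le t\le K/4$. For a proportional error $t=\varepsilon K$ and no restriction on clusters, we find an abrupt transition. If $\Delta\ge C_\varepsilon/\sqrt{\log K}$, the sample complexity is $\Theta(K/\log K)$, the same as without noise. If $\Delta=o(1/\sqrt{\log K})$, it is superpolynomial in $K$.
\end{abstract}

\noindent\textbf{Keywords:} Gaussian mixture models; order estimation; minimax lower bounds; support size; Fourier methods.

\section{Introduction}

A Gaussian mixture model (GMM) describes data produced by several sources and blurred by Gaussian noise. The number of sources, called the model order, is often the first quantity one wants to know. When there are only a few sources, it is natural to ask for the exact order. When there are thousands, a count with a small error is nearly as useful, and it may be much cheaper to obtain.

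The exact order can be read from the rank of a moment matrix \cite{Lin,DG}. Liu and Zhang \cite{LZ} made this approach quantitative for poorly separated means. By thresholding a Hankel matrix of Fourier data, they identify the order $k$ from $O(w_{\min}^{-2}\Delta^{-(4k-4)})$ samples, where $w_{\min}$ is the least weight and $\Delta$ is the separation. They prove that the exponent of $\Delta$ is optimal, and they lower it to $4m-4$ when only $m$ means form a cluster. Their constants depend on $k$. Gassiat and Naulet \cite{GN} determined the optimal error exponents for exact identification in every dimension, up to a factor $e^{O(k)}$, when $\sqrt k\Delta\le1$. In particular, the factor $w_{\min}^{-2}$ is necessary for exact identification.

Mixtures with many components have mostly been studied with other targets. In one dimension, $1/\sqrt{\log k}$ is the critical separation for learning the means from polynomially many samples \cite{MV,Moi,QGRDZ}. Li, Liu and Moitra \cite{LLM} approximate the number of components needed to fit the density, which may be far below the order.

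Approximate counting is well understood when there is no noise. If all nonzero masses of a discrete distribution are at least $1/K$, its support size can be estimated to within $\varepsilon K$ from $\Theta(K/\log K)$ samples \cite{VV}. Wu and Yang \cite{WY} found the optimal dependence on $\varepsilon$. These estimators use the numbers of repeated observations, and Gaussian noise destroys all repetitions.

\subsection{Problem Setting and Main Contributions}

We normalize the known common variance to one. Let $\varphi$ be the standard normal density, and consider mixtures with density
\[
p(x)=\sum_{i=1}^k w_i\,\varphi(x-\mu_i),\qquad \mu_1<\dots<\mu_k,\qquad \sum_{i=1}^k w_i=1 .
\]
For an integer $K$ and $0<\Delta\le1$, let $\cP(K,\Delta)$ consist of all such mixtures with
\[
w_i\ge 1/K,\qquad \mu_{i+1}-\mu_i\ge\Delta .
\]
Thus $K$ plays the role of $1/w_{\min}$, and $k\le K$. The means need not lie in a known interval. Let $\cP_m(K,\Delta)$ be the subclass in which $\mu_{i+m}-\mu_i\ge1$ for all $i\le k-m$. Its members may have any number of clusters, but at most $m$ means lie in any half-open unit interval. The two classes coincide when $m\Delta\ge1$.

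For a class $\cP$ and $t\ge1$, let $n^*(\cP,t)$ be the least number of i.i.d.\ samples for which some integer-valued estimator $\widehat k$ satisfies
\[
\sup_{P\in\cP}\mathbb P_P\bigl(|\widehat k-k|\ge t\bigr)\le 0.1 .
\]
The case $t=1$ is exact identification. We ask how far the bound of \cite{LZ} can be lowered when $t>1$. Our contributions are the following.

\begin{itemize}
\item We prove a minimax lower bound (Theorem~\ref{thm:lower}) and a matching upper bound (Theorem~\ref{thm:upper}). For large $K$ and all $0<\Delta\le1$, they give
\begin{equation}\label{eq:main}
n^*(\cP_m(K,\Delta),t)\asymp_m\frac{K^2\,\Delta^{-(4m-4)}}{t\log^3(et)},\qquad 1\le t\le\frac{K}{\log^3K}.
\end{equation}
Throughout this range, a tolerance $t$ saves a factor $t\log^3(et)$ and leaves the separation exponent unchanged.

\item For a fixed separation, we cover the whole range of tolerances:
\begin{equation}\label{eq:full}
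n^*(\cP(K,\Delta),t)\asymp_\Delta\frac{K^2}{t\log^3(et)}+\frac{K}{\log K}\log^2\frac Kt,\qquad 1\le t\le \frac K4 .
\end{equation}
The second term is the noiseless sample complexity. Hence the noise costs only a constant factor precisely when $t\gtrsim K/(\log K\log\log K)^2$.

\item For $t=\varepsilon K$, we show that the noiseless rate $K/\log K$ holds uniformly down to $\Delta=C_\varepsilon/\sqrt{\log K}$ (Theorem~\ref{thm:sublinear}). The components can then be counted although most of them produce no observation, and although an unbounded number of them share one standard deviation. This separation is optimal up to the constant.
\end{itemize}

The closest works on mixtures, \cite{LZ} and \cite{GN}, concern $t=1$. Their one-dimensional lower bounds compare two fixed mixtures, and their estimators need every nonzero eigenvalue to exceed the noise. At the sample size \eqref{eq:main}, the relevant eigenvalues in our hard family lie below the noise by a factor of order $\log^{3/2}(et)$. We therefore compare two priors in the lower bound, and we estimate a rank without detecting individual eigenvalues in the upper bound.

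The general scheme of moment-matched priors and polynomial estimators comes from \cite{LNS,CL,WY}. A factor $\log^{3/2}$ of the same origin, obtained with Chebyshev polynomials of exponentials, appears in \cite{CDRV} for one-sided contamination in a Gaussian sequence model. Ordered products of samples were used to estimate spectral moments in \cite{KV}. Complex-analytic extrapolation was applied to unseen-species problems in \cite{PW}. The additional difficulty here is that the locations are unknown and the observations cannot be assigned to components.

\subsection{Paper Organization and Notations}

Section~\ref{sec:lower} contains the lower bounds, and Section~\ref{sec:upper} contains the estimators. Section~\ref{sec:limits} lists the remaining questions. The proofs are collected in Appendix~\ref{sec:proofs}.

The letters $c,C$ denote positive constants that may change from line to line. They may depend on $m$ where $m$ occurs, and are absolute otherwise. We write $a\lesssim b$ for $a\le Cb$, and $a\asymp b$ for $a\lesssim b\lesssim a$. Subscripts indicate what the constants depend on. The Chebyshev polynomial of degree $L$ is $T_L$. For operators, $\|\cdot\|$ is the operator norm and $\|\cdot\|_\HS$ is the Hilbert--Schmidt norm.

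\section{Lower Bounds of Sample Complexity for Approximate Order Selection}\label{sec:lower}

\subsection{A Cluster with a Removable Component}

The construction in \cite{LZ} replaces $m$ atoms by $m-1$ atoms with the same moments through order $2m-3$. We need a whole curve of such mixtures, parametrized by the weight of the extra atom, and we need to control it for complex values of that weight. Put $m'=\max(m-1,1)$.

\begin{proposition}\label{prop:curve}
For every $m\ge1$ there is $y_*>0$ with the following property. For each $0<\Delta\le1$ there are functions $p_y(x)$, holomorphic in $y$ on a neighbourhood of $|y|\le y_*$, such that
\begin{equation}\label{eq:chi}
\int p_y=1,\qquad \int\frac{|p_y-p_0|^2}{p_0}\le C|y|^2\Delta^{4m-4}.
\end{equation}
For $y\in[0,y_*]$, the function $p_y$ is a mixture density with one component of weight $y$ and $m'$ other components of weight at least $c$. Its means lie in $[-2,2m]$ and are $\Delta$-separated. If $m=1$, they are $1$-separated.
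\end{proposition}

\subsection{A Minimax Lower Bound via Moment-Matched Priors}

We place many copies of this cluster on the line and draw their parameters independently. The two priors come from a standard Chebyshev construction.

\begin{proposition}\label{prop:priors}
Let $L\ge1$ be an integer, $y_0>0$ and $y_1=(1+4L^2)y_0$. There are probability measures $U_0$ on $\{0\}\cup[y_0,y_1]$ and $U_1$ on $[y_0,y_1]$ that have the same moments through order $L$ and satisfy $U_0(\{0\})\ge3/4$.
\end{proposition}

\begin{theorem}[Minimax lower bound]\label{thm:lower}
For every $m\ge1$ there is $c>0$ such that, for all $0<\Delta\le1$ and all $t\ge1$ with $t\log^2(et)\le cK$,
\[
n^*(\cP_m(K,\Delta),t)\ \ge\ c\,\frac{K^2\Delta^{-(4m-4)}}{t\log^3(et)} .
\]
\end{theorem}

The third power of the logarithm has a simple interpretation. We use about $t$ clusters of equal mass. The first free moment of each cluster is observed with noise of order $(nt)^{-1/2}$, and an extra component of weight $1/K$ changes it by about $\Delta^{2m-2}/K$. Matching $L\asymp\log(et)$ moments of the priors hides changes of up to $\sqrt L$ times the noise. Proposition~\ref{prop:priors} needs weights of up to $L^2/K$. The balance $L^2\Delta^{2m-2}/K\asymp\sqrt{L/(nt)}$ is the bound in the theorem.

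\subsection{Lower Bounds for Large Tolerances}

Two further obstructions matter when $t$ is close to $K$. The first is inherited from the noiseless problem. The second adapts the lattice construction of Moitra and Valiant \cite{MV} so that the two orders differ by a fixed fraction of $K$.

\begin{proposition}\label{prop:large}
Let $K\ge40$ and $0<\Delta\le1$.
\begin{enumerate}
\item[(a)] For $1\le t\le K/4$, we have $n^*(\cP(K,\Delta),t)\ge cK\log^2(K/t)/\log K$.
\item[(b)] For $1\le t\le K/8$, we have $n^*(\cP(K,\Delta),t)\ge\frac13(3/2)^{\min(\Delta^{-2},\,K/20)}$.
\end{enumerate}
\end{proposition}

\section{Counting Algorithms Based on Fourier Data}\label{sec:upper}

\subsection{A Weighted Hankel Operator and the Matching Upper Bound}

Put $\Omega=16m$. Fix a smooth even function $\chi$ that equals one on $[-\Omega,\Omega]$ and vanishes outside $[-2\Omega,2\Omega]$. Define the real Schwartz functions
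\[
\psi(y)=\frac1{2\pi}\int\chi(\xi)e^{\ii\xi y}d\xi,\qquad
z(y,y')=\frac1{4\pi^2}\iint\chi(\xi)\chi(\xi')e^{(\xi+\xi')^2/2}e^{\ii(\xi y+\xi'y')}d\xi\,d\xi' .
\]
Let $Z_0(x)$ be the symmetric trace-class operator on real $L^2(\R)$ with kernel $z(y-x,y'-x)$. In frequency variables, the sample mean of $Z_0(X_i)$ is a continuous version of the Hankel matrix in \cite{LZ}. The Gaussian characteristic function gives
\[
\rho_0:=\E Z_0(X)=\sum_{i=1}^kw_i\,\psi_{\mu_i}\otimes\psi_{\mu_i},\qquad \psi_\mu=\psi(\cdot-\mu).
\]
The next estimate is of a known type \cite{Don,BKL}. We include a short proof because its independence of $k$ is essential.

\begin{proposition}\label{prop:gap}
There is $c_0=c_0(m)\in(0,1]$ such that, on $\cP_m(K,\Delta)$, the operator $\rho_0$ has rank $k$ and all its nonzero eigenvalues are at least $\lambda:=c_0\Delta^{2m-2}/K$.
\end{proposition}

Our estimator first rescales $\rho_0$ in space. The rescaling preserves the rank and amplifies the regions with few observations, where the noise is small. It then estimates without bias the trace of a polynomial $h$ of the rescaled operator. This polynomial vanishes to second order at zero and is close to one at most of the nonzero eigenvalues.

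\begin{algorithm}[Approximate order selection]\label{alg:count}
The input consists of two independent samples $X_1',\dots,X_n'$ and $X_1,\dots,X_n$, the parameters $m,\lambda,t$, and an integer $L$ such that $16L$ divides $n$. Set
\[
\eta=\frac{16\log n}{n},\qquad D=t^{3/2},\qquad \alpha=\sqrt{L/n},\qquad b=\frac n{16L},\qquad s=\alpha b .
\]
\begin{enumerate}
\item With $\theta(y)=(1+|y|)^{-2}$, form
\[
\widehat a(y)=\eta+\frac1n\sum_{i=1}^n\theta(y-X_i'),\qquad \omega=\min\bigl\{\widehat a^{-1/2},(D/\widehat a)^{1/4}\bigr\}.
\]
Put $Z(x)=\sqrt\omega\,Z_0(x)\sqrt\omega$, where $\sqrt\omega$ acts by multiplication.
\item Put $\tau_*=\min\{(2\eta)^{-1/2},(D/(2\eta))^{1/4}\}$, $x_*=\lambda\tau_*/2$ and $u_*=e^{-sx_*}$. Define the polynomials
\[
f(u)=\frac{u\,(1-T_L(2u-1))}{2L^2(1-u)},\qquad g(u)=\frac{T_L(2u/u_*-1)}{T_L(2/u_*-1)},
\]
and expand $Q(u)=(1-f(u)^6g(u)^2)^2=\sum_{l=0}^{16L}q_lu^l$.
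\item With $M_0=I$ and $M_j=M_{j-1}(I-\alpha Z(X_j))$, compute $S=\sum_lq_l\tr(M_{lb}-I)$.
\item Let $\overline S$ be the average of $S$ over the $n$ cyclic shifts of $(X_1,\dots,X_n)$. Output an integer nearest to $\overline S$.
\end{enumerate}
\end{algorithm}

\begin{theorem}[Upper bound]\label{thm:upper}
For every $m\ge1$ there is $C$ such that, for all $0<\Delta\le1$ and $1\le t\le K/4$,
\[
n^*(\cP_m(K,\Delta),t)\le C\left(\frac{K^2\Delta^{-(4m-4)}}{t\log^3(et)}+\frac{K\Delta^{-(2m-2)}\log^2(K/t)}{\log(et)}\right).
\]
When $t$ exceeds a constant depending on $m$, Algorithm~\ref{alg:count} attains this bound with $L\asymp\log t$.
\end{theorem}

\begin{corollary}\label{cor:main}
Relations \eqref{eq:main} and \eqref{eq:full} hold once $K$ exceeds a constant depending on $m$ and on $\Delta$, respectively.
\end{corollary}

\begin{proof}
In Theorem~\ref{thm:upper}, the ratio of the second term to the first is at most $(t/K)\log^2(K/t)\log^2(et)$. This is bounded for $t\le K/\log^3K$. Theorem~\ref{thm:lower} applies in the same range, which proves \eqref{eq:main}.

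For the upper bound in \eqref{eq:full}, take $m=\lceil1/\Delta\rceil$. If $t\le\sqrt K$, the first term dominates, and otherwise $\log(et)\asymp\log K$. For the lower bound, Proposition~\ref{prop:large}(a) gives the second term. Theorem~\ref{thm:lower} with $m=1$ gives the first term if $t\log^2(et)\le cK$. If that condition fails, the first term is $O(K/\log K)$ and is absorbed by the second.
\end{proof}

\subsection{Sublinear Sample Complexity without a Bound on the Cluster Size}

The constant in the upper bound of \eqref{eq:full} grows as $\Delta\to0$. For a proportional error, a different estimator avoids this growth.

\begin{theorem}[Counting at the critical separation]\label{thm:sublinear}
For every $0<\varepsilon\le1/8$ there is $C_\varepsilon$ such that, if $K\ge C_\varepsilon$ and $C_\varepsilon/\sqrt{\log K}\le\Delta\le1$, then
\[
n^*(\cP(K,\Delta),\varepsilon K)\asymp_\varepsilon\frac K{\log K}.
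\]
\end{theorem}

By Proposition~\ref{prop:large}(b), the same problem needs at least $K^{1.2}$ samples when $\Delta\le(3\log K)^{-1/2}$ and $K$ is large. It needs $K^{\omega(1)}$ samples when $\Delta=o(1/\sqrt{\log K})$. Thus, up to constants, the sample complexity does not depend on the separation until the critical scale is reached.

The estimator rests on the identity $\int_\R v|x|^{-3}e^{-v/x^2}dx=1$, which counts an atom once whatever its intensity $v>0$. We replace $x^{-2}$ and $|x|^{-3}$ by smooth kernels depending on a complex parameter $s$. The resulting functional $\Phi(s)$ is holomorphic in the right half-plane, and it can be estimated accurately when $s$ is a large constant. We then continue it analytically to $s\asymp1/\log K$. This single continuation multiplies the effective sample size by $\log K$ and refines the resolution to $1/\sqrt{\log K}$.

\section{Limitations and Future Work}\label{sec:limits}

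Our constants are not optimized in $m$ or $\varepsilon$, and we have not analyzed running times or carried out experiments. When $\Delta\to0$ and $K/\log^3K\ll t\ll K$, our bounds do not match in general. The constant in the critical separation is also undetermined.

The lower bounds need room for many components. In Theorem~\ref{thm:lower}, the means occupy an interval of length $O(mt)$, and a smaller known interval may lead to different rates. Finally, we assume throughout that the variance is known and the dimension is one.

\appendix
\section{Proofs and Auxiliary Results}\label{sec:proofs}

\subsection{Proofs of Propositions \ref{prop:curve} and \ref{prop:priors}}

\begin{proof}[Proof of Proposition~\ref{prop:curve}]
For $m=1$, take $y_*=1/2$ and $p_y(x)=y\varphi(x)+(1-y)\varphi(x-1)$. The second integral in \eqref{eq:chi} equals $(e-1)|y|^2$.

For $m\ge2$, put $\mathsf m_j=y(-2)^j+\sum_{i=1}^{m-1}\pi_ib_i^j$. Start from the point $y=0$, $\pi_i=1/(m-1)$, $b_i=2(i-1)$. At this point, the Jacobian of $(\mathsf m_0,\dots,\mathsf m_{2m-3})$ with respect to $(\pi_i,b_i)$ is a confluent Vandermonde matrix with nonzero column scalings, so it is invertible. The implicit function theorem gives holomorphic functions $\pi_i(y),b_i(y)$, real for real $y$, along which these $2m-2$ moments are constant. Choose $y_*$ so small that, for $|y|\le y_*$,
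\[
|b_i(y)-b_i(0)|\le\tfrac12,\qquad |\pi_i(y)-\pi_i(0)|\le\tfrac12\pi_i(0).
\]
Define
\[
p_y(x)=y\varphi(x+2\Delta)+\sum_{i=1}^{m-1}\pi_i(y)\varphi(x-\Delta b_i(y)).
\]
The claims about weights and means are immediate, and $\int p_y=\mathsf m_0=1$.

The Schwarz lemma gives $|\mathsf m_j(y)-\mathsf m_j(0)|\le C|y|(2m)^j$ for every $j$. We use the Hermite expansion $\varphi(x-a)=\varphi(x)\sum_j\mathrm{He}_j(x)a^j/j!$ and the bound $p_0\ge\varphi/(m-1)$. By orthogonality,
\[
\int\frac{|p_y-p_0|^2}{p_0}\le(m-1)\sum_{j\ge2m-2}\frac{\Delta^{2j}|\mathsf m_j(y)-\mathsf m_j(0)|^2}{j!}\le C|y|^2\Delta^{4m-4}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:priors}]
Let $x_0<\dots<x_L$ be the extremal points of $T_L$, transported affinely to $[y_0,y_1]$. Let $\ell_j$ be the value at zero of the $j$th Lagrange basis polynomial. Then $\delta_0$ and $\sum_j\ell_j\delta_{x_j}$ agree on polynomials of degree at most $L$. The $\ell_j$ alternate in sign, so testing against the transported Chebyshev polynomial gives
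\[
\sum_j|\ell_j|=T_L\Bigl(\frac{y_1+y_0}{y_1-y_0}\Bigr)=T_L\Bigl(1+\frac1{2L^2}\Bigr)\le T_L\Bigl(\cosh\frac1L\Bigr)=\cosh1<\frac53 .
\]
Since $\sum_j\ell_j=1$, the negative parts have total mass $r=\sum_j\ell_j^-<1/3$. Take $U_0=(\delta_0+\sum_j\ell_j^-\delta_{x_j})/(1+r)$ and $U_1=\sum_j\ell_j^+\delta_{x_j}/(1+r)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}

\begin{proof}
Set
\[
N=\lceil32t\rceil,\qquad L=\lceil3\log(2N)\rceil,\qquad y_0=N/K,\qquad y_1=(1+4L^2)y_0 .
\]
If the constant in the hypothesis is small enough, then $4y_1\le y_*$, and $y_0$ is smaller than the weight bound $c$ of Proposition~\ref{prop:curve}. Under hypothesis $j\in\{0,1\}$, draw $Y_1,\dots,Y_N$ independently from $U_j$, and sample from
\[
p(x)=\frac1N\sum_{l=1}^Np_{Y_l}\bigl(x-(2m+3)l\bigr).
\]
Every nonzero weight is at least $y_0/N=1/K$, and different clusters are at distance at least one. Hence this mixture always belongs to $\cP_m(K,\Delta)$.

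Under hypothesis $1$, its order is $k_1=N(m'+1)$. Under hypothesis $0$, Hoeffding's inequality shows that its order is at most $k_1-N/2\le k_1-2t$ with probability at least $1-e^{-N/8}\ge1-e^{-4}$. Given a successful estimator, the test $\mathbf 1\{\widehat k>k_1-t\}$ therefore has total error at most $0.2+e^{-4}<1/2$. It suffices to show that the two laws of the sample are at total variation distance at most $1/2$.

Reveal the cluster label of each observation, which can only increase the distance. The labels have the same law under both hypotheses. Given the labels, the clusters are independent. After translation, a cluster with $a$ observations has density $\int p_y^{\otimes a}\,dU_j(y)$.

Put $\beta=16Cy_1^2\Delta^{4m-4}$, with $C$ from \eqref{eq:chi}. For complex $y$ with $|y|=4y_1$, the Cauchy--Schwarz inequality and \eqref{eq:chi} give
\[
\|p_y^{\otimes a}\|_1\le\Bigl(\int\frac{|p_y|^2}{p_0}\Bigr)^{a/2}\le(1+\beta)^a .
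\]
By Cauchy's formula, the coefficient of $y^r$ in $p_y^{\otimes a}$ has $L^1$ norm at most $(1+\beta)^a(4y_1)^{-r}$. The $r$th moments of the priors agree for $r\le L$ and differ by at most $y_1^r$ for $r>L$. The two laws of this cluster are therefore at distance at most $(1+\beta)^a4^{-L}$.

Sum over the clusters and average over the labels. Each count $a$ is binomial with parameters $n$ and $1/N$, so the total distance is at most
\[
N4^{-L}(1+\beta/N)^n\le N4^{-L}e^{n\beta/N}.
\]
If $n\le LN/\beta$, this is at most $N(e/4)^L\le Ne^{-L/3}\le1/2$. Consequently
\[
n^*>\frac{LN}\beta\ge c\,\frac{K^2\Delta^{-(4m-4)}}{NL^3},
\]
and the theorem follows from $N\asymp t$ and $L\asymp\log(et)$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:large}}

\begin{proof}
(a) Consider distributions on $\mathbb N$ whose nonzero masses are at least $1/K$. By \cite[Theorem~2]{WY}, for $1\le t\le K/4$, estimating their support size with error less than $t$ and probability $0.9$ requires $\Theta(K\log^2(K/t)/\log K)$ samples. Adding independent standard normal variables to such a sample produces a sample from $\cP(K,\Delta)$ whose order is the support size.

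(b) Let $J=\lfloor\min(\Delta^{-2},K/20)\rfloor$, $M=3\lfloor K/3\rfloor$ and $\zeta=e^{2\pi\ii/3}$. Write
\[
b(z)=(1+z+\dots+z^{M-1})\Bigl(\frac{1+z+z^2}3\Bigr)^J=\sum_{j=0}^{M+2J-1}b_jz^j .
\]
The coefficients are nonnegative, and $b_j=1$ for $2J\le j<M$. Let $\mathcal E$ be the set of the other $4J$ indices. Define
\[
\nu_0=\sum_{3\mid j}2b_j\delta_{j\Delta}+\sum_{j\in\mathcal E}\delta_{j\Delta},\qquad
\nu_1=\sum_{3\nmid j}b_j\delta_{j\Delta}+\sum_{j\in\mathcal E}\delta_{j\Delta}.
\]
Since $b(1)=M$ and $b(\zeta)=0$, both measures have mass $2M/3+4J\le K$. Every atom has mass at least one, so the normalized mixtures belong to $\cP(K,\Delta)$. Their orders differ by at least $(M-2J-4)/3\ge0.3K-2\ge K/4$.

We have $\nu_0-\nu_1=2\re\sum_jb_j\zeta^j\delta_{j\Delta}$. The identity $1+\zeta z+\zeta^2z^2=(1-z)(1-\zeta^2z)$ shows that $b(\zeta z)$ is $(1-z)^J$ times a polynomial whose coefficients have $\ell^1$ norm at most $M(2/3)^J$. The $J$th difference of $\varphi$ with step $\Delta$ has $L^1$ norm at most
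\[
\Delta^J\|\varphi^{(J)}\|_1\le\Delta^J\sqrt{J!}\le1 .
\]
Thus $\|(\nu_0-\nu_1)*\varphi\|_1\le2M(2/3)^J$, and the normalized mixtures are at total variation distance at most $\frac32(2/3)^J$. A successful estimator distinguishes them with total error at most $0.2$. Hence $\frac32(2/3)^Jn\ge0.8$, which gives the claim.
\end{proof}

\subsection{Proof of Proposition \ref{prop:gap}}

We use Ingham's inequality \cite{Ing}: if $\Lambda\subset\R$ is finite and $\frac12$-separated, then
\[
\int_{-4\pi}^{4\pi}\Bigl|\sum_{\mu\in\Lambda}a_\mu e^{\ii\mu\xi}\Bigr|^2d\xi\ge c\sum_{\mu\in\Lambda}|a_\mu|^2
\]
with an absolute constant $c$. By duality, for each point of $\Lambda$ there is a real function that equals one at that point and vanishes on the rest of $\Lambda$, has spectrum in $[-4\pi,4\pi]$, and is bounded by an absolute constant.

\begin{proof}
Split the means into $m$ classes according to their indices modulo $m$. Each class is $1$-separated. Fix $j$. A class contains at most one point $\mu'$ with $|\mu'-\mu_j|<1/2$. Delete that point if it exists, add $\mu_j$, and take the above function for the resulting set and the point $\mu_j$. If a point $\mu'\ne\mu_j$ was deleted, multiply the function by $\sin(x-\mu')/\sin(\mu_j-\mu')$. This factor is bounded by $2/\Delta$, and it is needed for at most $m-1$ classes.

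Multiply the $m$ functions together and then by $\sin^2(x-\mu_j)/(x-\mu_j)^2$. The result $F_j$ has spectrum in $[-\Omega,\Omega]$, because $m(4\pi+1)+2\le16m$. It satisfies
\[
F_j(\mu_i)=\delta_{ij},\qquad |F_j(x)|\le C\Delta^{-(m-1)}\theta(x-\mu_j).
\]
For $a\in\R^k$, put $F=\sum_ja_jF_j$. Since $\sum_j\theta(x-\mu_j)\le C$, the Cauchy--Schwarz inequality gives $\|F\|_2\le C\Delta^{-(m-1)}|a|$. Also $\langle F,\psi_\mu\rangle=F(\mu)$, because $\chi=1$ on the spectrum of $F$. Therefore
\[
|a|^2=\Bigl\langle F,\sum_ja_j\psi_{\mu_j}\Bigr\rangle\le C\Delta^{-(m-1)}|a|\,\Bigl\|\sum_ja_j\psi_{\mu_j}\Bigr\|_2 .
\]
The Gram matrix of the functions $\sqrt{w_j}\,\psi_{\mu_j}$ is thus at least $c\Delta^{2m-2}K^{-1}I$. Its eigenvalues are the nonzero eigenvalues of $\rho_0$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:upper}}

We use the notation of Algorithm~\ref{alg:count}. Expectations involving $Z$ are conditional on the first sample. Put
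\[
\rho=\E Z(X)=\sqrt\omega\,\rho_0\sqrt\omega,\qquad Y=Z(X)-\rho .
\]
The weight $\omega$ is bounded and bounded away from zero, so $\rho$ has rank $k$. Denote its nonzero eigenvalues by $x_1,\dots,x_k$. Let $\cC=\E[Y\otimes Y]$ be the covariance operator of $Y$, acting on the space of Hilbert--Schmidt operators.

The first lemma controls the noise after rescaling.

\begin{lemma}\label{lem:noise}
With probability at least $1-1/n$ over the first sample,
\[
\|\E Z(X)^2\|\le C,\qquad \|\cC\|_\HS^2\le CD .
\]
On this event, $\|\rho\|\le C$ and $\|\E Y^2\|\le C$.
\end{lemma}

\begin{proof}
Put $a(y)=\E\theta(y-X)$. The inequality $\theta(u+v)\ge\theta(u)\theta(v)$ gives
\begin{equation}\label{eq:slow}
a(y)\ge\theta(y-y')a(y'),\qquad \widehat a(y)\ge\theta(y-y')\widehat a(y').
\end{equation}
It also gives $a(y)\ge c\sum_iw_i\theta(y-\mu_i)\ge cp(y)$.

Since $\sum_{y\in\mathbb Z}a(y)\le4$, at most $4/\eta\le n$ integers satisfy $a(y)\ge\eta$. At each of them, the multiplicative Chernoff bound gives $\widehat a(y)\ge a(y)/2$, except with probability $e^{-n\eta/8}=n^{-2}$. At the other integers, $\widehat a\ge\eta>a$. By \eqref{eq:slow}, with probability at least $1-1/n$ we have $p\le C\widehat a$ everywhere. On this event, the function $v=\omega^2p$ satisfies
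\[
v\le p/\widehat a\le C,\qquad \int v^2\le D\int p^2/\widehat a\le CD .
\]

By \eqref{eq:slow}, $\omega(y)\le(1+|y-x|)\omega(x)$. Since $z$ is a Schwartz function, the kernel of $Z(x)$ is bounded in modulus by $C\omega(x)\theta(y-x)\theta(y'-x)$. The kernel of $\E Z(X)^2$ is then bounded by
\[
C\int v(x)\theta(y-x)\theta(y'-x)\,dx\le C(\theta*\theta)(y-y'),
\]
and Schur's test gives the first claim.

Next, $0\preceq\cC\preceq\E[Z(X)\otimes Z(X)]$. If $\widetilde X$ is an independent copy of $X$, Young's inequality gives
\[
\|\cC\|_\HS^2\le\E\bigl[\tr\bigl(Z(X)Z(\widetilde X)\bigr)\bigr]^2\le C\iint v(x)v(x')(\theta*\theta)(x-x')^4\,dx\,dx'\le CD .
\]
The last assertion follows from $\E Z(X)^2=\rho^2+\E Y^2$.
\end{proof}

The second lemma shows that few nonzero eigenvalues remain small.

\begin{lemma}\label{lem:count}
For $0<\tau\le\tau_*$, we have $\#\{i:x_i<\lambda\tau/2\}\le C\max(\tau^2,\tau^4/D)$.
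\end{lemma}

\begin{proof}
On the set $\mathcal S=\{\omega<\tau\}$, we have $\widehat a>\min(\tau^{-2},D\tau^{-4})\ge2\eta$. Since $\int(\widehat a-\eta)=2$, Markov's inequality gives $|\mathcal S|\le4\max(\tau^2,\tau^4/D)$.

Let $V$ be the range of $\rho_0$. Its elements have spectrum in $[-2\Omega,2\Omega]$, so an orthonormal basis $(e_i)$ of $V$ satisfies $\sum_ie_i(y)^2\le2\Omega/\pi$ by Bessel's inequality. The compression of $\mathbf 1_{\mathcal S}$ to $V$ therefore has trace at most $2\Omega|\mathcal S|/\pi$. Hence there is a subspace $V'\subset V$ of codimension at most $4\Omega|\mathcal S|/\pi$ on which $\int_{\mathcal S}F^2\le\frac12\|F\|_2^2$. For $F\in V'$, this gives $\int\omega F^2\ge\frac\tau2\|F\|_2^2$.

The $x_i$ are the eigenvalues of $\rho_0^{1/2}\omega\rho_0^{1/2}$ on $V$. By Proposition~\ref{prop:gap}, its Rayleigh quotient is at least $\lambda\tau/2$ on $\rho_0^{-1/2}V'$. The min--max principle completes the proof.
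\end{proof}

The third lemma bounds the noncommutative products that occur in the variance.

\begin{lemma}\label{lem:word}
Let $r\ge2$, let $Y_1,\dots,Y_r$ be independent copies of $Y$, and let $R_1,\dots,R_r$ be deterministic symmetric contractions. Then
\[
\E\bigl[\tr(Y_1R_1Y_2R_2\cdots Y_rR_r)\bigr]^2\le\|\cC\|_\HS^2\,\|\E Y^2\|^{r-2}.
\]
\end{lemma}

\begin{proof}
Put $N=R_2Y_3R_3\cdots Y_rR_r$, and let $\cM$ be the map $A\mapsto R_1AN$ on Hilbert--Schmidt operators. The trace equals $\langle Y_1,\cM Y_2\rangle_\HS$. Given $N$, its second moment is
\[
\tr(\cC\cM\cC\cM^*)\le\|\cC\cM\|_\HS\|\cC\cM^*\|_\HS .
\]
Since $\cM\cM^*A=R_1^2AN^*N$,
\[
\E\|\cC\cM\|_\HS^2=\tr\bigl(\cC^2\,\E\cM\cM^*\bigr)\le\|\cC\|_\HS^2\|\E N^*N\| .
\]
Integrating out $Y_3,\dots,Y_r$ successively gives $\|\E N^*N\|\le\|\E Y^2\|^{r-2}$. The same argument applies to $\cM^*$, with $NN^*$ in place of $N^*N$ and the order of integration reversed. The Cauchy--Schwarz inequality concludes the proof.
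\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We choose three constants depending only on $m$: first a small $c_1\le1$, then a large $B$, and finally a large $t_0$.

The sample mean of $Z_0(X_i)$ has mean squared Hilbert--Schmidt error at most $\|z\|_2^2/n$. By Weyl's inequality, counting its eigenvalues above $\lambda/2$ returns $k$ with probability at least $0.9$ once $n\ge C\lambda^{-2}$. This proves the theorem for $t\le t_0$.

For $t>t_0$, put $L=\lfloor c_1\log t\rfloor\ge1$. Let $n$ be the least multiple of $16L$ such that
\begin{equation}\label{eq:n}
n\ge B\Bigl(\frac1{\lambda^2tL^3}+\frac{\log^2(K/t)}{\lambda L}\Bigr).
\end{equation}
The right side is at least $K/\log K$, so $2n$ obeys the bound in the theorem. We work on the event of Lemma~\ref{lem:noise}. For large $t_0$, we have $\alpha\|\rho\|\le1$, so $R=I-\alpha\rho$ is a positive contraction.

\medskip\noindent\emph{Step 1: the polynomial.}
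Put $u(x)=(1-\alpha x)^b$ and $h(x)=Q(u(x))$. Since $f(1)=g(1)=1$, we have $h(0)=h'(0)=0$ and $\sum_lq_l=0$. Independence gives $\E M_j=R^j$, and hence
\[
\E\overline S=\tr h(\rho)=\sum_{i=1}^kh(x_i).
\]
For $u=\cos^2\vartheta$, we have $f(u)=u\sin^2(L\vartheta)/(L\sin\vartheta)^2$. Thus, on $[0,1]$,
\[
0\le f(u)\le\min\Bigl\{1,\frac u{L^2(1-u)}\Bigr\},\qquad |g(u)|\le1 .
\]
Markov's inequality for polynomials gives $|f'|,|g'|\le2L^2$ on $[0,1]$. The inequality $\cosh(2\sqrt y)\le2e^y-1$ for $y\ge0$ gives $|g|\le2e^{-2L\sqrt{sx_*}}$ on $[0,u_*]$.

Define $G(x)=f(u(x))^5|g(u(x))|$ for $0<x\le1/\alpha$. On this interval, $0\le u(x)\le e^{-sx}$ and $|u'(x)|\le s$. We obtain
\begin{gather}
|1-h(x)|\le2G(x),\qquad |h'(x)|\le32L^2s\,G(x),\label{eq:h}\\
G(x)\le\min\{1,(L^2sx)^{-5}\},\qquad G(x)\le2e^{-2L\sqrt{sx_*}}\ \text{ if }x\ge x_* .\label{eq:G}
\end{gather}

\medskip\noindent\emph{Step 2: the bias.}
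We claim that, for large $B$,
\begin{equation}\label{eq:sumG}
\sum_{i=1}^kG(x_i)\le t/8 .
\end{equation}
Put $\tau_0=2/(\lambda L^2s)$. Since $s^2=n/(256L)$, condition \eqref{eq:n} gives $\tau_0^2\le1024t/B\le D$. For an integer $j\ge0$, apply Lemma~\ref{lem:count} with $\tau=\min(2^j\tau_0,\tau_*)$. It shows that at most $C2^{4j}\tau_0^2$ eigenvalues satisfy both $x_i<x_*$ and $L^2sx_i<2^j$. By \eqref{eq:G},
\[
\sum_{x_i<x_*}G(x_i)\le C\tau_0^2\sum_{j\ge0}2^{4j}2^{-5(j-1)}\le Ct/B\le t/16 .
\]

For the other eigenvalues, we bound $L^2sx_*=\tau_*/\tau_0$ from below. Suppose first that $(2\eta)^{-1}\le D$. Then $\tau_*=(2\eta)^{-1/2}$ and $\log n\le C\log t\le CL$, so
\[
L^2sx_*\ge c\lambda nL\ge cB\log^2(K/t).
\]
Suppose next that $(2\eta)^{-1}>D$. Using $\sqrt t=D^{1/3}$ and $n\ge K/\log K$, we get
\[
\frac{\tau_*}{\tau_0}\ge c\sqrt B\,D^{-1/12}(2\eta)^{-1/4}\ge c\sqrt B\,(2\eta)^{-1/6}\ge c\sqrt B\log^2K .
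\]
In both cases, \eqref{eq:G} and $k\le K$ give
\[
\sum_{x_i\ge x_*}G(x_i)\le2K(t/K)^{cB^{1/4}}\le t/16
\]
for large $B$, because $t/K\le1/4$. This proves \eqref{eq:sumG}. By \eqref{eq:h}, $|\E\overline S-k|\le t/4$.

\medskip\noindent\emph{Step 3: the variance.}
Write $I-\alpha Z(X_i)=R-\alpha Y_i$ and expand the product:
\[
\tr(M_j-R^j)=\sum_{\emptyset\ne\mathcal I\subset\{1,\dots,j\}}(-\alpha)^{|\mathcal I|}W_{\mathcal I}.
\]
Here $W_{\mathcal I}$ is the trace of the product with $Y_i$ in the positions $i\in\mathcal I$ and $R$ elsewhere. These variables are centered and mutually orthogonal. By cyclicity of the trace and Lemmas~\ref{lem:noise} and~\ref{lem:word}, the sum over $|\mathcal I|\ge2$ has second moment at most
\[
CD\sum_{r\ge2}\binom nr\alpha^{2r}C^{r-2}\le CD(1+C\alpha^2)^n\le De^{CL}.
\]
The polynomial $Q$ has degree at most $16L$ and is bounded by one on $[0,1]$. Bernstein's growth inequality and Cauchy's formula give $\sum_l|q_l|\le e^{CL}$. By Minkowski's inequality, all terms with $|\mathcal I|\ge2$ in $\overline S$ together have second moment at most $De^{CL}$. This $C$ does not depend on $c_1$ or $B$. We choose $c_1$ so that $e^{CL}\le t^{1/4}$.

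For a singleton, $W_{\{i\}}=\tr(R^{j-1}Y_i)$. After averaging over the cyclic shifts, the singletons contribute
\[
-\frac\alpha n\sum_{i=1}^n\sum_{l\ge1}q_l\,lb\,\tr(R^{lb-1}Y_i)=\frac1n\sum_{i=1}^n\tr\bigl(h'(\rho)Y_i\bigr).
\]
Since $h'(0)=0$, the kernel of $\rho$ contributes nothing to $\|h'(\rho)\|_\HS$. By \eqref{eq:h} and \eqref{eq:sumG}, the variance of this term is at most
\[
\frac{\|\cC\|}n\sum_{i=1}^kh'(x_i)^2\le C\sqrt D\,\frac{L^4s^2}n\,t\le CL^3t^{7/4}.
\]
Altogether, $\Var\overline S\le CL^3t^{7/4}\le t^2/400$ when $t_0$ is large. Chebyshev's inequality and Step~2 give $|\overline S-k|<t/2$ with conditional probability at least $0.96$. Rounding adds at most $1/2$ to the error, and the total failure probability is at most $0.04+1/n\le0.1$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:sublinear}}

The lower bound is Proposition~\ref{prop:large}(a). For the upper bound, we draw a Poisson number $N$ of observations with mean $n$. This can be simulated from $\lceil2n\rceil$ observations, except with probability $o(1)$ as $n\to\infty$. The notation below is independent of the preceding subsection.

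Define
\[
A(u)=\int_u^\infty(v-u)\Bigl(\frac{\sin\sqrt v}{\sqrt v}\Bigr)^8dv,\qquad u\ge0 .
\]
This function is positive, decreasing and convex, and $A(u)\le C(1+u)^{-2}$. Integrating $A''$ twice from zero shows that $A$ extends to an entire function with $|A(z^2)|\le C(1+|z|)^4e^{8|z|}$. By the Paley--Wiener theorem, for $u>0$ the function $A_u(x)=A(ux^2)$ has spectrum in $[-8\sqrt u,8\sqrt u]$.

For $\re s>0$, put
\[
H_s(x)=\int_0^\infty e^{-su}A_u(x)\,du,\qquad W_s(x)=\int_0^\infty e^{-su}\sqrt u\,A_u(x)\,du .
\]
For real $s>0$,
\begin{equation}\label{eq:HW}
H_s(x)\asymp(s+x^2)^{-1},\qquad W_s(x)\asymp(s+x^2)^{-3/2}.
\end{equation}
The upper bounds follow by replacing either $e^{-su}$ or $A_u(x)$ by its maximum. The lower bounds follow by integrating over $u\le(s+x^2)^{-1}$.

For complex $s$, the function $u\mapsto e^{-u\re s}A(ux^2)$ is convex, decreasing and integrable. Its cosine transform is nonnegative by P\'olya's criterion, so $\re H_s(x)\ge0$. Let $\gamma\in(0,1]$ be an absolute constant, chosen in Lemma~\ref{lem:estimate}, and put $v_i=\gamma nw_i$. The function
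\[
\Phi(s)=\int_\R\Bigl(\sum_iv_iW_s(x-\mu_i)\Bigr)\exp\Bigl(-\sum_jv_jH_s(x-\mu_j)\Bigr)dx
\]
is then holomorphic for $\re s>0$. Since $|W_s|\le W_{\re s}$, it satisfies
\begin{equation}\label{eq:Phi}
|\Phi(s)|\le Cn/\re s .
\end{equation}

\begin{lemma}\label{lem:approx}
The function $I(\sigma)=\int W_\sigma e^{-H_\sigma}$ is bounded on $(0,\infty)$ and has a limit $I_0>0$ as $\sigma\downarrow0$. For real $s>0$,
\[
\Bigl|\Phi(s)-\sum_{i=1}^kI(s/v_i)\Bigr|\le Cn/\Delta^2 .
\]
\end{lemma}

\begin{proof}
By \eqref{eq:HW}, $W_\sigma e^{-H_\sigma}\le C\min(1,|x|^{-3})$ uniformly in $\sigma$. As $\sigma\downarrow0$, the kernels $H_\sigma$ and $W_\sigma$ converge to positive multiples of $x^{-2}$ and $|x|^{-3}$. Dominated convergence gives the first assertion.

Put $F_i(x)=v_iW_s(x-\mu_i)e^{-v_iH_s(x-\mu_i)}$. The scaling relations
\[
H_s(x)=v^{-1}H_{s/v}(x/\sqrt v),\qquad W_s(x)=v^{-3/2}W_{s/v}(x/\sqrt v)
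\]
show that $\int F_i=I(s/v_i)\le C$. Therefore
\[
0\le\sum_iI(s/v_i)-\Phi(s)=\sum_i\int F_i(x)\Bigl(1-e^{-\sum_{j\ne i}v_jH_s(x-\mu_j)}\Bigr)dx .
\]
By \eqref{eq:HW}, the region $|x-\mu_i|>\Delta/2$ contributes at most $Cv_i/\Delta^2$ to the $i$th integral. On its complement, the bracket is at most $C\sum_{j\ne i}v_j(\mu_i-\mu_j)^{-2}$. Sum over $i$, using $|\mu_i-\mu_j|\ge|i-j|\Delta$ and $\sum_jv_j\le n$.
\end{proof}

For the next lemma, we use the Poincar\'e inequality for Poisson processes \cite[Theorem~18.7]{LP}. If $F$ is a square-integrable function of a Poisson process with intensity $np(y)\,dy$, and $D_yF$ is the change in $F$ caused by adding the point $y$, then
\[
\E|F-\E F|^2\le n\int\E|D_yF|^2p(y)\,dy .
\]

\begin{lemma}\label{lem:estimate}
There are absolute constants $s_0\ge2$ and $\gamma,\delta_0\in(0,1]$ such that, for $|s-s_0|\le\delta_0$, there is an unbiased estimator $\widehat\Phi(s)$, continuous in $s$, with $\E|\widehat\Phi(s)-\Phi(s)|^2\le Cn$.
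\end{lemma}

\begin{proof}
Write $\varpi(x)=(1+x^2)^{-1}$. Fix a smooth even function $\chi_0$ of compact support that equals one on $[-8,8]$. Let $\kappa_u$ have Fourier transform $e^{\xi^2/2}\chi_0(\xi/\sqrt{1+u})$. Then $A_u*\kappa_u*\varphi=A_u$, and two integrations by parts give $|\kappa_u|\le Ce^{C_2u}\varpi$ for an absolute constant $C_2$.

Set $s_0=C_2+2$. For $|s-s_0|\le1$, define $\widetilde H_s$ and $\widetilde W_s$ by replacing $A_u$ with $A_u*\kappa_u$ in the definitions of $H_s$ and $W_s$. By \eqref{eq:HW} and $\varpi*\varpi\le C\varpi$,
\[
\widetilde H_s*\varphi=H_s,\qquad\widetilde W_s*\varphi=W_s,\qquad|\widetilde H_s|+|\widetilde W_s|\le C(H_1+W_1)*\varpi\le C\varpi .
\]
Also $H_{s_0}\ge c\varpi$ and $|\partial_sH_s|\le CH_{1/2}\le C\varpi$. We can therefore choose $\delta_0$ so that $\re H_s\ge c\varpi$ for $|s-s_0|\le\delta_0$.

For complex $\tau$, put
\[
\Pi_\tau(x)=\prod_{i=1}^N\Bigl(1-\gamma(\widetilde H_s+\tau\widetilde W_s)(x-X_i)\Bigr),\qquad
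\Psi(x)=-\partial_\tau\Pi_\tau(x)\big|_{\tau=0},
\]
and define $\widehat\Phi(s)=\int\Psi(x)\,dx$. We have $\int|\Psi|\le C^N$, which justifies Fubini's theorem and gives square integrability. The Poisson product formula gives
\begin{align*}
\E\Pi_\tau(x)&=\exp\Bigl(-\sum_jv_j(H_s+\tau W_s)(x-\mu_j)\Bigr),\\
\E|\Pi_\tau(x)|^2&=\exp\Bigl(\sum_jv_j\bigl[-2\re(H_s+\tau W_s)+\gamma|\widetilde H_s+\tau\widetilde W_s|^2*\varphi\bigr](x-\mu_j)\Bigr).
\end{align*}
The first identity shows that $\widehat\Phi(s)$ is unbiased. In the second, for $|\tau|\le1$, the square bracket is at most $(-c+C|\tau|+C\gamma)\varpi$. It is negative when $\gamma$ and $|\tau|$ are below a small absolute constant. Then $\E|\Pi_\tau(x)|^2\le1$, and Cauchy's formula in $\tau$ gives $\E|\Psi(x)|^2\le C$ for every $x$.

Finally,
\[
D_y\widehat\Phi(s)=\gamma\int\bigl[\widetilde W_s(x-y)\Pi_0(x)-\widetilde H_s(x-y)\Psi(x)\bigr]dx .
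\]
By Minkowski's inequality, this has second moment at most $C$. The Poincar\'e inequality completes the proof.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:sublinear}]
Let $0<s_1<1$. The map
\[
s(z)=\frac{s_0-(s_0-s_1)z}{1+z}
\]
sends the unit disc onto $\{\re s>s_1/2\}$. It satisfies $s(0)=s_0$ and $s(z_1)=s_1$, where $z_1=1-s_1/s_0$. By \eqref{eq:Phi}, the function $F(z)=\Phi(s(z))=\sum_{l\ge0}a_lz^l$ is bounded by $Cn/s_1$.

There is an absolute constant $r_0\le1/2$ such that $|s(z)-s_0|\le\delta_0$ for $|z|=r_0$. Substituting $\widehat\Phi(s(z))$ into Cauchy's formula on this circle gives unbiased estimators $\widehat a_l$ with standard deviation at most $C\sqrt n\,r_0^{-l}$. Put $J=\lfloor\log K/(4\log(1/r_0))\rfloor$, and let $\widehat k$ be an integer nearest to
\[
\widetilde k=\frac1{I_0}\re\sum_{l<J}\bigl(z_1^l-z_1^{2J-l}\bigr)\widehat a_l .
\]
The standard deviation of $\widetilde k$ is at most $C\sqrt n\,K^{1/4}$. Its mean satisfies
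\[
\Phi(s_1)-I_0\,\E\widetilde k=z_1^J\sum_{l\ge0}z_1^{|l-J|}a_l .
\]
The last sum is the Poisson integral at $z_1$ of the boundary function $\zeta^{-J}F(\zeta)$, so its modulus is at most $\sup|F|$. Together with Lemma~\ref{lem:approx}, this gives, for large $K$,
\begin{equation}\label{eq:three}
|\E\widetilde k-k|\le\sum_{i=1}^k\Bigl|\frac{I(s_1/v_i)}{I_0}-1\Bigr|+\frac{Cn}{s_1}e^{-cs_1\log K}+\frac{Cn}{\Delta^2}.
\end{equation}

Choose $\sigma=\sigma(\varepsilon)>0$ so that $|I/I_0-1|\le\varepsilon/8$ on $(0,\sigma]$. Set
\[
s_1=\frac B{\log K},\qquad n=\frac{Ks_1}{\gamma\sigma},
\]
with $B$ to be chosen. Since $s_1/v_i\le\sigma$ for every $i$, the first term in \eqref{eq:three} is at most $\varepsilon K/8$. The second is at most $CKe^{-cB}/\sigma$, which is at most $\varepsilon K/8$ for a suitable $B=B(\varepsilon)$. The third is at most $\varepsilon K/8$ when $\Delta^2\log K\ge CB/(\sigma\varepsilon)$.

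The standard deviation of $\widetilde k$ is $O_\varepsilon(K^{3/4})$. By Chebyshev's inequality, $|\widehat k-k|<\varepsilon K$ with probability tending to one, uniformly over the class and over the stated range of $\Delta$. Since $n=O_\varepsilon(K/\log K)$, the theorem follows.
\end{proof}

\begin{thebibliography}{99}
\small

\bibitem{BKL} C. Baiocchi, V. Komornik and P. Loreti. Ingham--Beurling type theorems with weakened gap conditions. \emph{Acta Math. Hungar.} 97, 2002.

\bibitem{CL} T. T. Cai and M. G. Low. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. \emph{Ann. Statist.} 39, 2011.

\bibitem{CDRV} A. Carpentier, S. Delattre, E. Roquain and N. Verzelen. Estimating minimum effect with outlier selection. \emph{Ann. Statist.} 49, 2021.

\bibitem{DG} D. Dacunha-Castelle and \'E. Gassiat. The estimation of the order of a mixture model. \emph{Bernoulli} 3, 1997.

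\bibitem{Don} D. L. Donoho. Superresolution via sparsity constraints. \emph{SIAM J. Math. Anal.} 23, 1992.

\bibitem{GN} \'E. Gassiat and Z. Naulet. Minimax estimation of the order of separated Gaussian location mixtures. arXiv:2612.04129, 2026.

\bibitem{Ing} A. E. Ingham. Some trigonometrical inequalities with applications to the theory of series. \emph{Math. Z.} 41, 1936.

\bibitem{KV} W. Kong and G. Valiant. Spectrum estimation from samples. \emph{Ann. Statist.} 45, 2017.

\bibitem{LP} G. Last and M. Penrose. \emph{Lectures on the Poisson Process}. Cambridge University Press, 2017.

\bibitem{LNS} O. Lepski, A. Nemirovski and V. Spokoiny. On estimation of the $L_r$ norm of a regression function. \emph{Probab. Theory Related Fields} 113, 1999.

\bibitem{LLM} J. Li, A. Liu and A. Moitra. Robust model selection and nearly-proper learning for GMMs. \emph{NeurIPS}, 2022.

\bibitem{Lin} B. G. Lindsay. Moment matrices: applications in mixtures. \emph{Ann. Statist.} 17, 1989.

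\bibitem{LZ} X. Liu and H. Zhang. Model selection and parameter estimation of one-dimensional Gaussian mixture models. arXiv:2404.12613.

\bibitem{Moi} A. Moitra. Super-resolution, extremal functions and the condition number of Vandermonde matrices. \emph{STOC}, 2015.

\bibitem{MV} A. Moitra and G. Valiant. Settling the polynomial learnability of mixtures of Gaussians. \emph{FOCS}, 2010. arXiv:1004.4223.

\bibitem{PW} Y. Polyanskiy and Y. Wu. Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616.

\bibitem{QGRDZ} M. Qiao, G. Guruganesh, A. S. Rawat, A. Dubey and M. Zaheer. A Fourier approach to mixture learning. \emph{NeurIPS}, 2022. arXiv:2210.02415.

\bibitem{VV} G. Valiant and P. Valiant. Estimating the unseen: an $n/\log(n)$-sample estimator for entropy and support size, shown optimal via new CLTs. \emph{STOC}, 2011.

\bibitem{WY} Y. Wu and P. Yang. Chebyshev polynomials, moment matching, and optimal estimation of the unseen. \emph{Ann. Statist.} 47, 2019. arXiv:1504.01227.

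\end{thebibliography}

\end{document}
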